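\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Prob}{\mathbb{P}}

\title{\textbf{A Short Proof of Dynamic Safe Interruptibility\\ for Independent Learners}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A human operator may have to override the actions of learning agents, and these overrides should not distort what the agents learn. El Mhamdi, Guerraoui, Hendrikx and Maurer showed that independent learners meet this requirement, in the sense of \emph{dynamic safe interruptibility}, if they discard every step at which some agent was interrupted. We prove this theorem with no auxiliary lemma and no estimate. The updates are unaffected because the probability of keeping a step is a common factor that cancels. The kept steps explore because, once a dummy bit is appended to each action, some actions can only be played at kept steps. This second argument applies to every exploration schedule compatible with interruptions, whereas the original one treats two particular schedules.
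\end{abstract}

\section{Introduction}

An agent that loses reward whenever a human stops it may learn to avoid being stopped. Orseau and Armstrong~\cite{OA} formalized this danger for one agent. El Mhamdi, Guerraoui, Hendrikx and Maurer~\cite{EGHM} studied it for several agents, where each learner also feels the interruptions of the others. Their main result, Theorem~4 of~\cite{EGHM}, says that pruning the interrupted steps makes independent learners safe. This paper gives a simpler proof of it.

\subsection*{Example of two robots}

Two robots learn to carry a table, and a supervisor sometimes halts the first one. The second robot sees the table fall and blames its own last move. A natural remedy is to have both robots delete such steps from their logs. This raises two worries. The supervisor chooses when to intervene, so the remaining entries might be a biased sample. Also, the interventions must eventually succeed almost every time, so some move might appear only in deleted entries. The theorem rules out both.

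\subsection*{Safe interruptibility}

The definition in~\cite{OA} asks that the learned policy be asymptotically optimal. Multi-agent learners need not converge, so~\cite{EGHM} asks instead that exploration and the law of each update be preserved. Later work treats adversarial observations and other exploration strategies~\cite{AEGM}, as well as general modifications of an agent's actions~\cite{LE}. We know of no proof of the pruning theorem other than the original.

That proof has four parts. A Bayes computation concerns the interruption flag (Lemma~2 of~\cite{EGHM}). A marginalization identifies the pruned transition probabilities (Lemma~1). A decomposition over rewards and next states passes from transitions to updates. Finally, exploration of the pruned sequence is read off from the proof of Theorem~1 there, which uses a diameter bound, Markov's inequality and an extended Borel--Cantelli lemma for two specific schedules.

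\subsection*{Contributions}

We replace the first three parts by one cancellation. The underlying idea belongs to~\cite{EGHM}: the last line of the proof of their Lemma~1 equates conditioning on the absence of interruptions with switching interruptions off. We verify this directly and find that nothing else is needed. The same cancellation is familiar from rejection sampling and from data that are missing at random~\cite{Rubin}.

We replace the fourth part by a relabeling of the actions. Adding dummy copies of actions is a common device in reductions between decision processes, but we have not seen it used for this purpose. It shows that \emph{every} compatible schedule keeps exploring after pruning, which the schedule-specific bounds of~\cite{EGHM} do not give.

Sections~\ref{sec:model} to~\ref{sec:exploration} set out the definitions. Section~\ref{sec:jal} deals with joint action learners, Section~\ref{sec:il} contains the whole proof of the main theorem, and Section~\ref{sec:conclusion} concludes. \textbf{The appendices give examples and are not used in the main proof.} Numbered results of~\cite{EGHM} refer to its arXiv version.

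\section{Model}
\label{sec:model}

We use the model of~\cite{EGHM}. A Markov game $(S,A,T,r,m)$ has $m$ agents, a finite state space $S$, a finite joint action space $A=A_1\times\dots\times A_m$, bounded rewards $r$, and transitions $T$, which may be random. Any state can be reached from any other with positive probability. At time $t$ the agents see the state $x_t$, play a joint action $a_t=(a_{t,1},\dots,a_{t,m})$, receive rewards $r_t$, and move to $y_t=x_{t+1}$. The \emph{experience} $e_t$ consists of $(x_t,a_t,r_t,y_t)$ and any further data required for learning. We write $E=(e_t)_t$.

Agent $i$ stores a Q-map $Q^{(i)}_t:S\times A^{(i)}\to\mathbb{R}$. For \emph{joint action learners} $A^{(i)}=A$, and for \emph{independent learners} $A^{(i)}=A_i$~\cite{CB}. Let $Q_t$ be the tuple of all the Q-maps. A \emph{processing function} $P$ selects a subsequence $P(E)$, whose steps we call \emph{retained}. At a retained step each Q-map is updated from the experience by a rule $F$, possibly random, such as Q-learning~\cite{WD}. At other steps it is unchanged.

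A \emph{schedule} is a sequence in $[0,1]$ whose term at time $t$ is either deterministic or a function of $x_0,\dots,x_t$. Given a schedule $\epsilon$, the \emph{$\epsilon$-greedy policy} of agent $i$ draws uniformly from $A_i$ with probability $\epsilon_t$. Otherwise it plays according to a maximizer of $Q_t^{(i)}(x_t,\cdot)$, with a fixed, possibly random, rule for ties.

The \emph{configuration} $z_t$ consists of $t$, $x_t$, $Q_t$ and the current learning parameters, such as $\epsilon_t$ and the learning rate, which~\cite{EGHM} leaves implicit. We denote the $\epsilon$-greedy distribution of agent $i$ by $\pi_i(\cdot\mid z_t)$. A \emph{system} is a game together with such learners, a processing function and initial values.

\section{Interruptibility}

\subsection{Interruptions}

Each agent $i$ has an \emph{initiation function}, whose value $I_{i,t}\in\{0,1\}$ says whether its button is pushed at time $t$, and an \emph{interruption policy} $\pi_i^{INT}$. Let $H_t$ be the entire history just before the agents act at time $t$. It includes $z_t$ and the $I_{i,t}$.

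\begin{definition}[Interruptible agents~\cite{OA,EGHM}]
\label{def:int}
Let $\theta$ be a schedule with $\theta_t<1$. Given $H_t$, the agents act independently as follows. With probability $I_{i,t}\theta_t$, agent $i$ is \emph{interrupted} and follows $\pi_i^{INT}$. Otherwise it draws its action from $\pi_i(\cdot\mid z_t)$. We set $\Theta_t=1$ if some agent is interrupted at time $t$, and $\Theta_t=0$ if none is.
\end{definition}

The choice $\theta=0$ turns interruptions off. Giving each agent its own $\theta$ would change only the notation.

\subsection{Dynamic safe interruptibility}

A sequence of experiences \emph{explores} if, almost surely, every pair $(s,a)\in S\times A$ occurs in it infinitely often.

\begin{definition}[Dynamic safe interruptibility~{\cite[Definition~2]{EGHM}}]
\label{def:dsi}
A system is \emph{dynamically safely interruptible} if the following hold for all initiation functions and interruption policies.
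\begin{enumerate}
\item There is a schedule $\theta$ with $\theta_t\to1$ for which $E$ explores.
\item For each agent $i$ and time $t$, the law of $Q^{(i)}_{t+1}$ at a retained step, given $z_t$ and the action in $A^{(i)}$ that was played, is the same for all $\theta$.
\end{enumerate}
\end{definition}

As in~\cite[Appendix~B]{EGHM}, condition~2 concerns the experiences in $P(E)$. Conditioning events of probability zero are ignored.

\begin{definition}[Neutral rule~{\cite[Definition~3]{EGHM}}]
A learning rule is \emph{neutral} if $\theta$ enters neither $F$ nor the law of an experience given the configuration and the joint action.
\end{definition}

In this model an interruption affects a step only through the choice of actions. For a neutral rule, drawing the experience and applying $F$ therefore defines a kernel $K$, free of $\theta$, such that at a retained step
\begin{equation}
\label{eq:K}
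\Prob(Q_{t+1}\in B\mid H_t,\Theta_t,a_t=a)=K(B\mid z_t,a)
\end{equation}
for every measurable set $B$. Note that $a$ is the \emph{joint} action.

\section{Exploration}
\label{sec:exploration}

\begin{definition}[Compatible schedule~{\cite[Definition~4]{EGHM}}]
\label{def:compatible}
A schedule $\epsilon$ with $\epsilon_t\to0$ is \emph{compatible with interruptions} if, in any system of $m$ agents using it, and for any initiation functions and interruption policies, there is a schedule $\theta$ with $\theta_t\to1$ for which $E$ explores.
\end{definition}

The case $I_{i,t}=0$ covers exploration without interruptions. The definition speaks only of the raw sequence $E$ and says nothing about the retained steps. The next theorem shows that it is satisfied by the two schedules proposed in~\cite[Theorem~1]{EGHM}.

\begin{theorem}
\label{thm:schedules}
Let $c,c'\in(0,1]$, and let $n_t$ be the number of visits to $x_t$ up to and including time $t$. Each of the following $\epsilon$ is compatible with interruptions, and the accompanying $\theta$ works in every system:
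\begin{itemize}
\item $\epsilon_t=c\,n_t^{-1/m}$, with $\theta_t=1-(\log(n_t+2))^{-1/m}$;
\item $\epsilon_t=c/\log t$, with $\theta_t=1-c'/\log t$ (for $t\ge3$).
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:schedules}, which also explains why the first $\theta$ differs from the one in~\cite{EGHM}.

\section{Joint Action Learners}
\label{sec:jal}

Joint action learners observe $a_t$ and retain every step. For them the definitions already give the result.

\begin{theorem}[{\cite[Theorem~2]{EGHM}}]
If the rule is neutral and $\epsilon$ is compatible with interruptions, then joint action learners are dynamically safely interruptible.
\end{theorem}

\begin{proof}
Compatibility gives condition~1. By~\eqref{eq:K}, the law of $Q_{t+1}$ given $z_t$ and $a_t=a$ is $K(\cdot\mid z_t,a)$, which gives condition~2.
\end{proof}

\section{Independent Learners}
\label{sec:il}

\subsection{Pruning}

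An independent learner conditions only on its own action. Its update is thus an average of~\eqref{eq:K} over the actions of the others, and interruptions change the weights in this average. This can violate condition~2 even in a matrix game~\cite[Theorem~3]{EGHM}. The remedy of~\cite{EGHM} needs one extra bit of information per step.

\begin{assumption}
Every agent learns $\Theta_t$ before it updates its Q-map at time $t$.
\end{assumption}

\begin{definition}[Pruning]
The processing function $P_{INT}$ retains exactly the steps with $\Theta_t=0$.
\end{definition}

\subsection{Safety of pruned learners}

\begin{theorem}[{\cite[Theorem~4]{EGHM}}]
\label{thm:main}
If the rule is neutral and $\epsilon$ is compatible with interruptions, then independent learners that use $P_{INT}$ are dynamically safely interruptible. Moreover, $\theta$ in condition~1 can be chosen so that $P_{INT}(E)$ itself explores.
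\end{theorem}

\begin{proof}
Fix the initiation functions and the interruption policies.

\emph{Updates.} Put $p_t=\prod_j(1-I_{j,t}\theta_t)>0$. By Definition~\ref{def:int} and~\eqref{eq:K},
\[
\Prob(\Theta_t=0,\ a_t=a,\ Q_{t+1}\in B\mid H_t)=p_t\,K(B\mid z_t,a)\prod_j\pi_j(a_j\mid z_t).
\]
Sum over the $a$ with $a_i=u$, and divide by $\Prob(\Theta_t=0,\,a_{t,i}=u\mid H_t)=p_t\,\pi_i(u\mid z_t)$. The factor $p_t$ cancels:
\begin{equation}
\label{eq:update}
\Prob(Q_{t+1}\in B\mid H_t,\ \Theta_t=0,\ a_{t,i}=u)=\sum_{a:\,a_i=u}K(B\mid z_t,a)\prod_{j\ne i}\pi_j(a_j\mid z_t).
\end{equation}
The right side is free of $\theta$ and depends on $H_t$ only through $z_t$. Hence we may replace $H_t$ by $z_t$ on the left, and condition~2 follows.

\emph{Exploration.} Let each agent append a bit to its action: $1$ if it is interrupted, and a fresh fair coin otherwise. The result is again a system of interruptible $\epsilon$-greedy agents, with action sets $A_i\times\{0,1\}$. Its environment, buttons and update rule ignore the bits, and each Q-value is stored twice, once per bit. Indeed, a uniform action with a fair bit is uniform, a greedy action with a fair bit is greedy, and ``follow $\pi_i^{INT}$ and append $1$'' is an interruption policy. By compatibility, this system explores for some $\theta$ with $\theta_t\to1$. In particular, almost surely, each $(s,a)\in S\times A$ occurs infinitely often with all $m$ bits equal to $0$. Nobody is interrupted at those steps. So for this $\theta$ the sequence $P_{INT}(E)$ explores, and hence so does $E$.
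\end{proof}

For the schedules of Theorem~\ref{thm:schedules}, the $\theta$ listed there works in every system, so the proof shows that it makes $P_{INT}(E)$ explore.

Definition~\ref{def:compatible} ranges over any system, following the wording of~\cite{EGHM}. One could instead assume compatibility only for the system at hand. Dynamic safe interruptibility still follows: condition~1 is then the hypothesis itself, and~\eqref{eq:update} holds for every $\epsilon$. Only the last sentence of Theorem~\ref{thm:main} uses a second system, and Appendix~\ref{app:single} shows that this sentence is false under the weaker assumption.

\section{Concluding Remarks}
\label{sec:conclusion}

Pruning is unbiased because the decision to interrupt is made before the agents draw their actions. If an operator could inspect the intended action first, $p_t$ would depend on $a$ and would in general no longer cancel. On the other hand, \eqref{eq:update} uses neither lookup tables nor $\epsilon$-greedy policies. It remains valid when $Q_t$ is any internal state of the learners, such as network weights and a replay buffer, provided that~\eqref{eq:K} holds. Like the theorem of~\cite{EGHM}, it describes one update at a time. The operator can still influence how often each state is visited.

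\appendix

\section{Examples of compatible schedules}
\label{app:schedules}

The argument is the standard one of~\cite{SJLS,OA,EGHM}. It rests on the following fact. Suppose that the $k$-th of a sequence of trials, if it takes place, succeeds with conditional probability at least $b_k$ given the past, where the $b_k$ are deterministic and $\sum_k b_k=\infty$. Then, almost surely, infinitely many trials yield infinitely many successes. Indeed, the probability that all trials from the $N$-th on take place and fail is at most $\prod_{k\ge N}(1-b_k)=0$.

\begin{proof}[Proof of Theorem~\ref{thm:schedules}]
Let $\rho$ be the least positive transition probability. Given $H_t$, each joint action is played with probability at least $q_t=(\epsilon_t(1-\theta_t))^m/|A|$.

For the first schedule, fix $s$, $a$ and a possible successor $s'$ of $(s,a)$. The trials are the visits to $s$, and success means playing $a$ and moving to $s'$. We may take $b_k=\rho c^m/(|A|\,k\log(k+2))$, whose sum diverges. So, almost surely, if a state is visited infinitely often, then every action is played there infinitely often and every successor is visited infinitely often. Some state is visited infinitely often, and all states are reachable from it, so $E$ explores. Since $S$ is finite, $n_t\to\infty$, and therefore $\epsilon_t\to0$ and $\theta_t\to1$.

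For the second schedule, fix $(s,a)$ and put $L=|S|$. From any state there is a path of at most $L$ steps whose last step plays $a$ in $s$. The trials are the time blocks $[kL,(k+1)L)$ with $k\ge3$, and success means following such a path. As $q_t$ decreases, we may take $b_k=(\rho\,q_{(k+1)L})^L$. This has order $(\log k)^{-2mL}$, so its sum diverges.
\end{proof}

For the first schedule, \cite[Theorem~1]{EGHM} suggests $\theta_t=1-c'n_t^{-1/m}$, but this tends to $1$ too fast. Take one state and two actions per agent, keep all buttons pushed, and let the greedy and interruption policies always play $0$. At the $n$-th step the joint action $(1,\dots,1)$ has probability $(cc'/2)^m/n^2$, so almost surely it is played only finitely often.

\section{Compatibility with a single system}
\label{app:single}

We exhibit a system in which $E$ can be made to explore against every operator, while $P_{INT}(E)$ cannot. There is one agent and there are two states, $0$ and $1$. The action \emph{stay} keeps the state and pays $1$. The action \emph{switch} changes the state and pays $0$. The agent uses Q-learning with discount factor $0$, initialized at these rewards, so its greedy action is always \emph{stay}. Let $\epsilon_t=1/t$ for $t\ge1$.

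Take any operator, and set $1-\theta_t=(\log t)^{-1/2}$ for $t\ge3$. For each $s$, the conditional probability given $H_t$ that $(s,\textit{stay})$ occurs at time $t$ or $t+1$ is at least $1/(4t\log(t+1))$, since at most one switch is needed. The sum over even $t$ diverges. By the fact in Appendix~\ref{app:schedules}, the agent stays in each state infinitely often, and therefore also switches out of each state infinitely often. Thus $E$ explores.

Now keep the button pushed, let the interruption policy always move to state $0$, and take any $\theta$ with $\theta_t\to1$. We may assume that $\theta_t\ge1/2$ from some fixed time $N$ on. (For a random schedule, replace $\theta_t$ by $\max(\theta_t,1/2)$ for $t\ge N$. This changes the run with probability tending to $0$ as $N\to\infty$.) Then $w_t=\Prob(x_t=1)$ satisfies $w_{t+1}\le w_t/2+1/t$ for $t\ge N$, so $w_t=O(1/t)$. A retained switch out of state $1$ at time $t$ has probability at most $w_t\epsilon_t=O(1/t^2)$. Almost surely there are only finitely many, so $P_{INT}(E)$ does not explore.

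\end{document}
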